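# Unconfusing Multiclass Classifiers When the Confusion Matrix Is Singular

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of multiclass linear classifiers with margin $\theta$ from labels corrupted through a known confusion matrix. The efficient distribution-free methods for this task, such as UMA, invert that matrix. We ask what can be done when it can only be inverted $g$ columns at a time. For matrices of bounded corank we give an algorithm, LUMA, whose running time is $(1/\theta)^{O(1+\log(1/\theta)/\log g)}$ times a polynomial in the other parameters. This is polynomial as soon as $g$ exceeds a fixed power of $1/\theta$, however small the power. We also prove that, for every $g\ge3$, the order of the exponent is optimal among statistical query algorithms, already at corank two.

## 1 Introduction

**Context.** Consider a problem with $Q$ classes whose true labels $t(x)$ are given by a linear classifier with margin $\theta$. The learner sees only corrupted labels: class $q$ is reported as $p$ with a known probability $C_{pq}$. Louche and Ralaivola [17] proposed the additive algorithm UMA for this setting. It averages noisy examples and applies $C^{-1}$ to obtain update vectors. They suspected that invertibility is more than learning requires, and left the matter open.

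Each point has a single true class, so it is not clear why all the columns of $C$ should have to be inverted together. This suggests the following question.

> If $C$ can only be inverted $g$ columns at a time, how large must $g$ be for learning to remain efficient?

For identifying the concept, $g=2$ is enough. For efficiency, the answer turns out to depend on the margin: at bounded corank, $g$ should be a power of $1/\theta$. The two assumptions behind UMA, margin and invertibility, can thus be traded against each other.

**Example 1.** Two familiar noise processes have a singular matrix in which any $Q-1$ columns are independent.

- *Pair flipping at rate one half.* Class $q$ is reported as $q$ or $q+1$ modulo $Q$, with equal probabilities. When $Q$ is even, $((-1)^q)_q$ is in the kernel.
- *An out-of-vocabulary class.* Classes $1,\dots,Q-1$ are reported correctly, and class $Q$ receives one of their labels uniformly at random. The last column is the average of the others.

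Our results give polynomial-time learning in both cases, under any input distribution, whenever $\theta\ge Q^{-O(1)}$.

**Contributions.** Suppose that $C$ has a bounded number of small singular values and that any $g$ of its columns are well conditioned. We show that a linear classifier of small risk can be learned at cost
$$(1/\theta)^{O(1+\log(1/\theta)/\log g)},$$
up to polynomial factors (Theorem 2). The bound does not involve the small singular values, so it also applies to invertible but ill-conditioned matrices. We then prove a matching statistical query lower bound for every $g\ge3$ (Theorem 3).

**Related Work.** Noise-tolerant Perceptrons go back to [8, 6], and UMA carries the idea over to the multiclass algorithms of [10]. Later correction methods [21, 22] also invert $C$. As noted in [11], their cost grows with the inverse of its smallest singular value. Diakonikolas, Ma, Ren and Tzamos [11] prove superpolynomial statistical query lower bounds for matrices with one column in the convex hull of the others, in a setting without margin. To our knowledge, no distribution-free polynomial-time algorithm was known for singular matrices and inverse-polynomial margins.

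Rational approximation of the sign function [18, 2] lets one learn intersections of a few halfspaces with margin $\theta$ in time $(1/\theta)^{O(\log(1/\theta))}$ [16]. It has also been used for multiclass bandits [3]. We save a factor $\log g$ in the exponent because we need only approximations with a tiny advantage. The degree of such approximations was determined by Sherstov [24]. The other ingredients of the algorithm are Forster's theorem [13], maximum-volume bases [1], and the squared-error potential used in multicalibration [14]. Learning a list before a classifier is an idea from [7], and our condition on $g$ columns is the robust Kruskal rank of [4].

Our lower bound extends to many classes the threshold degree bounds for two halfspaces [20, 24], from which we borrow the use of geometric scales. Related correlational query bounds appear in [12]. We also use pattern matrices [23], and we hide the input distribution behind uninformative labels as in [9, 11].

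**Organization of the paper.** Section 2 states the assumptions. Section 3 describes and analyses LUMA. Section 4 proves the lower bound, with one lemma deferred to Appendix A.

## 2 Setting and Problem

### 2.1 Noisy Labels with a Partially Invertible Confusion Matrix

Let $\mathcal Q=\{1,\dots,Q\}$, and let $(e_q)$ be the canonical basis of $\mathbb R^Q$. The input $X$ has an arbitrary distribution on the unit sphere of $\mathbb R^d$. A matrix $W=[w_1\cdots w_Q]$ defines the classifier $f_W(x)=\arg\max_q\langle w_q,x\rangle$, with ties broken by a fixed rule.

**Assumption 1 (Margin).** For some $\theta\in(0,1/2]$ and some $W^*$ with $\|W^*\|_F=1$, almost surely
$$\langle w^*_{t(X)}-w^*_q,X\rangle\ge\theta\qquad\text{for all }q\ne t(X).$$

**Assumption 2 (Confusion noise).** The observed label satisfies $\mathbb P(Y=p\mid X)=C_{p\,t(X)}$ for a known matrix $C$. Equivalently, $\mathbb E[e_Y\mid X]=Ce_{t(X)}$.

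These are the first two assumptions of [17]. We replace the third, invertibility, with the following notion.

**Definition 1.** Let $1\le\kappa<g\le Q$ and $0<\sigma\le1$. The matrix $C$ is *$(\kappa,g,\sigma)$-invertible* if

1. at most $\kappa$ of its singular values are smaller than $\sigma$;
2. $\|Cv\|\ge\sigma\|v\|$ for every $v$ with at most $g$ nonzero entries.

When $g=Q-\kappa$, the second condition implies the first, by the Courant–Fischer theorem.

For $Q\ge3$, both matrices of Example 1 are $(1,Q-1,1/(2Q))$-invertible. To see this, let $v$ have a zero entry. For pair flipping, going around the cycle from that entry gives $|v_q|\le2\|Cv\|_1$ for all $q$. For the second matrix, the equations $(Cv)_q=v_q+v_Q/(Q-1)$, $q<Q$, give $|v_Q|\le(Q-1)\|Cv\|$. In both cases $\|v\|\le2Q\|Cv\|$ follows.

### 2.2 Problem: Learning without Inverting

We are given $C$, the parameters above, and independent copies of $(X,Y)$. We seek a linear classifier $f$ with risk
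$$R(f)=\mathbb P(f(X)\ne t(X))\le\varepsilon.$$
Running time counts arithmetic operations on real numbers, and the singular value decomposition of $C$ is taken as given. Throughout Section 3, $\kappa$ is fixed and hidden constants may depend on it. We write $k=\kappa+1$.

## 3 LUMA: List-Based Unconfused Multiclass Algorithm

### 3.1 A Brief Reminder on Two Classical Tools

**Theorem 1 (Forster [13]).** Let $\gamma_1,\dots,\gamma_n\in\mathbb R^k$, with $n\ge k$, be such that any $k$ of them are linearly independent. There is an invertible matrix $G$ for which the unit vectors $u_q=G\gamma_q/\|G\gamma_q\|$ satisfy $\sum_qu_qu_q^\top=(n/k)I$.

The second tool is Newman's construction [18]. For $a>1$, put $J=\lceil\log_a(2/\theta)\rceil$ and
$$N(s)=\prod_{j=0}^{J-1}(\theta a^j+s)^2,\qquad D(s)=N(s)+N(-s),\qquad r(s)=\frac{N(s)-N(-s)}{D(s)}.$$

**Lemma 1.** The function $r$ is odd, $|r|\le1$, and $D\ge\theta^{2J}$. For $s\in[\theta,2]$,
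$$\frac{N(-s)}{N(s)}\le\Big(\frac{a-1}{a+1}\Big)^2\qquad\text{and}\qquad r(s)\ge\frac1a.$$

*Proof.* The first claims follow from $N\ge0$ and $N(|s|)\ge\theta^{2J}$. For $s\in[\theta,2]$, some $j<J$ satisfies $\theta a^j\le s\le\theta a^{j+1}$. The corresponding factor of $N(-s)/N(s)$ is at most $((a-1)/(a+1))^2$, and the other factors are at most one. Hence $r(s)\ge2a/(a^2+1)\ge1/a$. ∎

### 3.2 Main Result and Outline of the Argument

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that $C$ is $(\kappa,g,\sigma)$-invertible. For any $\varepsilon,\delta\in(0,1)$, LUMA outputs, with probability at least $1-\delta$, a linear classifier of risk at most $\varepsilon$. Its sample size and running time are at most
$$\Big(\frac{dQ}{\sigma\varepsilon\delta}\Big)^{O(1)}\Big(\frac1\theta\Big)^{O\left(1+\frac{\log(1/\theta)}{\log g}\right)}.$$

LUMA has two stages. The first attaches to every point a list of $g$ classes that almost always contains the true one. The second makes additive updates in the manner of UMA, inverting at each point only the columns in its list.

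The main work is in the first stage, which maintains an estimate $\pi(x)\in\mathbb R^Q$ of $e_{t(x)}$. Let $V$ be the span of the leading $Q-\kappa$ right singular vectors of $C$. There is a matrix $B$ of operator norm at most $1/\sigma$ such that $BC$ is the orthogonal projector onto $V$. For any $\tau\in V\cap\pi(x)^\perp$,
$$\mathbb E[\langle\tau,Be_Y\rangle\mid X=x]=\tau_{t(x)}=\langle\tau,e_{t(x)}-\pi(x)\rangle.\tag{1}$$
A polynomial that correlates with this observable quantity can therefore be used to improve $\pi$.

The space $V\cap\pi(x)^\perp$ is defined by only $k$ equations. In a long list, some classes must enter these equations in nearly the same way. They are so close that an advantage of $g^{-\Omega(1)}$ in telling them apart already creates a correlation, and Lemma 1 supplies that advantage at low degree. If no correlation is found, a specific class must be almost absent, and we delete it.

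### 3.3 Every Long List Carries a Frame

Fix $\pi\in\mathbb R^Q$ and a list $L\subseteq\mathcal Q$ with $|L|>g$. The main case is $g\ge(36k^2)^k$, in which we set
$$a=\frac{g^{1/k}}{18k^2}\ge2,\qquad m=2kJ.$$

**Definition 2.** A *frame* for $(L,\pi)$ consists of distinct classes $p_1,q_1,\dots,p_k,q_k\in L$ and vectors $\tau^1,\dots,\tau^k\in V\cap\pi^\perp$ supported on these classes, such that $\max_i\|\tau^i\|_\infty=1$ and
$$\tau^i_{p_i}\ge2ka\,|\tau^j_{p_i}|,\qquad-\tau^i_{q_i}\ge2ka\,|\tau^j_{q_i}|\qquad\text{for all }j\ne i.\tag{2}$$
Its *pivot* is a designated class $\ell$ at which some $\tau^i$ has absolute value one. Its *type* is the tuple $(p_1,q_1,\dots,p_k,q_k,\ell)$.

**Proposition 1.** A frame for $(L,\pi)$ exists.

*Proof.* Write $V\cap\pi^\perp=\{\tau:\sum_q\tau_q\gamma_q=0\}$ with $\gamma_q\in\mathbb R^k$. There are finitely many types, and the normalized solutions of (2) form a compact set. The families $(\gamma_q)_{q\in L}$ that admit a frame therefore form a closed set. By density, we may assume that any $k$ of these vectors are independent.

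Apply Theorem 1, and write $u_q=h_qG\gamma_q$ with $h_q>0$. Put $\rho=1/(3ka\sqrt{2k})$. Take a maximal collection of disjoint pairs $\{p,q\}\subseteq L$ with $\|u_p-u_q\|\le\rho$. The unmatched unit vectors are $\rho$-separated, so their number is at most
$$(3/\rho)^k\le(9k^2a)^k=g/2^k\le|L|/(2k).$$
For every $z\in\mathbb R^k$, the matched classes thus contribute at least $|L|\|z\|^2/(2k)$ to $\sum_q\langle u_q,z\rangle^2$. Consequently
$$\max_{q\text{ matched}}|\langle u_q,z\rangle|\ge\|z\|/\sqrt{2k}.\tag{3}$$

In particular, the matched vectors span $\mathbb R^k$. Choose among them a basis $u_{p_1},\dots,u_{p_k}$ with the largest absolute determinant, and let $z_1,\dots,z_k$ be the dual basis. Cramer's rule gives $|\langle u_q,z_j\rangle|\le1$ for all matched $q$. By (3), $\|z_j\|\le\sqrt{2k}$.

Let $q_i$ be the partner of $p_i$. Then
$$u_{q_i}=u_{p_i}+\sum_j\alpha_{ij}u_{p_j},\qquad|\alpha_{ij}|\le\rho\sqrt{2k}=\frac1{3ka}.$$
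This rules out $q_i=p_j$, so the $2k$ classes are distinct. The vectors
$$\tau^i=h_{p_i}e_{p_i}+\sum_j\alpha_{ij}h_{p_j}e_{p_j}-h_{q_i}e_{q_i}$$
satisfy $\sum_q\tau^i_q\gamma_q=0$. For $j\ne i$ we have $\tau^j_{q_i}=0$ and
$$\tau^i_{p_i}\ge\tfrac23h_{p_i}\ge2ka|\tau^j_{p_i}|.$$
A common rescaling gives a frame. ∎

The algorithm never computes $G$. For a fixed type, Definition 2 is a system of linear constraints in $2k^2$ unknowns. We enumerate the types and select a frame by a fixed rule, in time $Q^{O(k)}$.

To cover also the bounded range $k\le g<(36k^2)^k$, we use there
$$a=1+1/k,\qquad m=2\tbinom{k+1}2J,$$
and a simpler kind of frame. Take $\tau^1\in V\cap\pi^\perp$ supported on $k+1$ classes of $L$, with $\|\tau^1\|_\infty=1$. Such a vector exists by counting dimensions. Set the other $\tau^i$ to zero. The type now records the $k+1$ classes, the signs of $\tau^1$ on them (zero counting as positive), and the pivot.

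In both ranges, $\|\tau^i\|^2\le2k$, there are at most $M=(2Q)^{2k+1}$ types, and
$$a\le Q,\qquad m=O\big(1+\log(1/\theta)/\log g\big).\tag{4}$$

### 3.4 Small Update Vectors Rule Out the Pivot

Let $\Phi(x)=((1,x)/\sqrt2)^{\otimes m}$. This is a unit vector.

**Proposition 2.** For each type there are vectors $F_1,\dots,F_k$ of norm at most $8^m$ such that, for almost every $x$ and every frame of that type,
$$\sum_{i=1}^k\langle F_i,\Phi(x)\rangle\,\tau^i_{t(x)}\ \ge\ \frac{\theta^m}{2a}\,\mathbf 1\{t(x)=\ell\}.\tag{5}$$

*Proof.* Write $s_{pq}=\langle w_p^*-w_q^*,x\rangle\in[-2,2]$. Each factor $\theta a^j\pm s_{pq}$ is the inner product of $(1,x)/\sqrt2$ with a vector of norm at most $4$. A signed sum of at most $2^m$ products of $m$ such factors can thus be written $\langle F,\Phi(x)\rangle$ with $\|F\|\le8^m$. The polynomials below all have this form.

If $t(x)$ is not a class of the frame, both sides of (5) vanish. Assume from now on that it is one.

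In the main case, let $H=\prod_iD(s_{p_iq_i})\ge\theta^m$ and define
$$\langle F_i,\Phi(x)\rangle=H\,r(s_{p_iq_i}).$$
Suppose that $t=t(x)$ is $p_i$ or $q_i$. By the margin and Lemma 1, $r(s_{p_iq_i})\ge1/a$ in the first case and $r(s_{p_iq_i})\le-1/a$ in the second. Using (2),
$$\sum_jr(s_{p_jq_j})\tau^j_t\ge\frac{|\tau^i_t|}a-(k-1)\frac{|\tau^i_t|}{2ka}\ge\frac{|\tau^i_t|}{2a}.$$
When $t=\ell$, condition (2) forces $|\tau^i_t|=1$. This proves (5).

In the bounded range we use the argument of [2]. Let $H\ge\theta^m$ be the product of $D(s_{pq})$ over all unordered pairs of classes of the frame. For each such class, let
$$R_q=\prod_{p\ne q}\frac{N(s_{qp})}{D(s_{qp})},$$
where $p$ ranges over the frame. The ratio in Lemma 1 is at most $1/(4k)$. Hence $R_t\ge3/4$, and $0\le R_q\le1/(4k)$ for the other $k$ classes. Taking $\langle F_1,\Phi(x)\rangle=H\sum_q\operatorname{sign}(\tau^1_q)R_q$ and the other $F_i$ zero makes the left side of (5) at least $\theta^m|\tau^1_t|/2$. ∎

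The vectors $F_i$ depend only on the type and on $W^*$, so the entries of the frame may vary with $x$. Moreover, (5) does not require $t(x)$ to be in the list. Earlier deletion errors are therefore never amplified.

### 3.5 Convergence of the First Stage

Given $\beta\in(0,1)$, set
$$\Lambda=2ak(8/\theta)^m,\qquad\mu=\frac\beta{6M},\qquad\eta=\frac{\beta\mu}{10Q\Lambda},$$
$$T_1=\Big\lceil\frac Q\mu+\frac k{4\eta^2}\Big\rceil+1,\qquad n_1=\Big\lceil\frac{3k^2T_1}{\sigma^2\eta^2\delta}\Big\rceil.$$

**Algorithm 1 (Learning the lists).** Start with $L(x)=\mathcal Q$ and $\pi(x)=0$. Repeat the following at most $T_1$ times.

1. Assign to each $x$ with $|L(x)|>g$ the frame $(\tau^i(x))_i$ selected for $(L(x),\pi(x))$. Points whose frames have the same type form a *region*.
2. Draw $n_1$ fresh examples. If no region contains more than a fraction $2\mu$ of them, cut every list down to its first $g$ classes and stop. Otherwise select such a region $A$, with pivot $\ell$.
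3. For $i=1,\dots,k$, compute the update vector
$$\hat z_A^i=\frac1{n_1}\sum_j\mathbf 1_A(x_j)\,\langle\tau^i(x_j),Be_{y_j}\rangle\,\Phi(x_j).$$
4. If $\|\hat z_A^i\|>4\eta$ for some $i$, choose one such $i$ and set, on $A$,
$$\pi(x)\leftarrow\pi(x)+\frac1{2k}\langle\hat z_A^i,\Phi(x)\rangle\,\tau^i(x).$$
5. Otherwise delete $\ell$ from $L(x)$ for all $x\in A$.

**Proposition 3.** With probability at least $1-\delta$, Algorithm 1 stops in step 2 with lists of size $g$ such that $\mathbb P(t(X)\notin L(X))\le\beta$.

*Proof.* Condition on the earlier rounds. By (1), the mean of $\hat z_A^i$ is
$$z_A^i=\mathbb E\big[\mathbf 1_A(X)\,\tau^i_{t(X)}(X)\,\Phi(X)\big]=\mathbb E\big[\mathbf 1_A(X)\langle\tau^i(X),e_{t(X)}-\pi(X)\rangle\Phi(X)\big].$$
Since the regions are disjoint,
$$\mathbb E\sum_A\Big(|\hat{\mathbb P}(A)-\mathbb P(A)|^2+\sum_i\|\hat z_A^i-z_A^i\|^2\Big)\le\frac{1+2k^2/\sigma^2}{n_1}\le\frac{\eta^2\delta}{T_1},$$
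where $\hat{\mathbb P}$ denotes sample frequencies. By Markov's inequality and a union bound, with probability at least $1-\delta$ all these errors are at most $\eta$ in all rounds. We work on this event.

Consider the potential $\mathbb E\|e_{t(X)}-\pi(X)\|^2$, which starts at one. Step 4 changes it by at most
$$-\frac1k\langle\hat z_A^i,z_A^i\rangle+\frac1{2k}\|\hat z_A^i\|^2\le-\frac1{4k}\|\hat z_A^i\|^2\le-\frac{4\eta^2}k.$$
That step is therefore executed at most $k/(4\eta^2)$ times.

A selected region has mass at least $2\mu-\eta\ge\mu$. Step 5 thus lowers $\mathbb E|L(X)|$ by at least $\mu$, and is executed at most $Q/\mu$ times. Hence the algorithm stops within $T_1$ rounds.

At a deletion, every $z_A^i$ has norm at most $5\eta$. Integrating (5) over $A$ gives
$$\mathbb P(X\in A,\ t(X)=\ell)\le\frac{2a}{\theta^m}\sum_i\langle F_i,z_A^i\rangle\le5\eta\Lambda.$$
All deletions together remove the true class on a set of mass at most $5\eta\Lambda Q/\mu=\beta/2$. The final cut affects a mass of at most $3\mu M=\beta/2$. ∎

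This proof uses only the first condition of Definition 1. Lists of size $g$ can thus be learned under *every* confusion matrix of bounded corank.

### 3.6 From Lists to a Linear Classifier

Put $\zeta=\theta^2\varepsilon/32$, and run Algorithm 1 with $\beta=\sigma\zeta/4$. Let $C_L$ be the submatrix formed by the columns in $L$, and $C_L^+$ its pseudo-inverse. Define $v(x,y)\in\mathbb R^Q$ to be $C_{L(x)}^+e_y$ on the coordinates in $L(x)$, and zero elsewhere. By the second condition of Definition 1,
$$\|v(x,y)\|\le1/\sigma,\qquad\mathbb E[v(X,Y)\mid X]=e_{t(X)}\quad\text{if }t(X)\in L(X).$$

**Algorithm 2 (Additive updates).** Set $T_2=\lfloor8/\theta^2\rfloor+1$ and $n_2=\lceil16T_2/(\sigma^2\zeta^2\delta)\rceil$. Start with $W=0$, and repeat the following at most $T_2$ times.

1. From $n_2$ fresh examples, compute
$$\hat Z=\frac1{n_2}\sum_jx_j\big(v(x_j,y_j)-e_{f_W(x_j)}\big)^\top.$$
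2. If $\|\hat Z\|_F\le\theta\varepsilon/2$, output $f_W$. Otherwise set $W\leftarrow W+\hat Z/\|\hat Z\|_F$.

**Proposition 4.** If the lists satisfy the conclusion of Proposition 3, then with probability at least $1-\delta$ Algorithm 2 outputs a classifier of risk at most $\varepsilon$.

*Proof.* Let $Z=\mathbb E[X(e_{t(X)}-e_{f_W(X)})^\top]$ be the mean noise-free Perceptron update. It satisfies
$$\langle W^*,Z\rangle\ge\theta R(f_W),\qquad\langle W,Z\rangle\le0,\qquad\|Z\|_F\le\sqrt2\,R(f_W).$$
The bias of $\hat Z$ is at most $2\beta/\sigma=\zeta/2$, and its summands have norm at most $2/\sigma$. By Chebyshev's inequality, with probability at least $1-\delta$ we have $\|\hat Z-Z\|_F\le\zeta$ in every round.

If the algorithm stops, then $\theta R(f_W)\le\|Z\|_F\le\theta\varepsilon$, as required.

Otherwise $\zeta/\|\hat Z\|_F\le\theta/16$, and the update $U=\hat Z/\|\hat Z\|_F$ satisfies
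$$\langle W^*,U\rangle\ge\frac\theta{\sqrt2}\cdot\frac{15}{16}-\frac\theta{16}\ge\frac\theta2,\qquad\langle W,U\rangle\le\frac\theta{16}\|W\|_F.$$
As long as $\|W\|_F\le8/\theta$, an update increases $\|W\|_F^2$ by at most two. After $T\le32/\theta^2$ updates we therefore have $T\theta/2\le\|W\|_F\le\sqrt{2T}$. So at most $8/\theta^2$ updates are made. ∎

### 3.7 LUMA and Kernels

*Proof of Theorem 2.* Run both stages with confidence parameter $\delta/2$. Correctness follows from Propositions 3 and 4. By (4), the numbers $T_1,n_1,T_2,n_2$ obey the stated bound.

Each $\hat z_A^i$ is stored as a combination of sampled feature vectors. Its norm and its inner products are computed with the kernel
$$\langle\Phi(x),\Phi(x')\rangle=\Big(\frac{1+\langle x,x'\rangle}2\Big)^m.$$
To evaluate $L(x)$ and $\pi(x)$ at a new point, we replay the earlier rounds. Each replayed round costs one frame computation and at most $n_1$ kernel evaluations. The total time is polynomial in $d$, $Q^k$, $m$ and the four numbers above. ∎

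## 4 Optimality of the Exponent

A statistical query algorithm [15] submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E\phi(X,Y)$ up to an error $\lambda$, called the tolerance. As usual in this model [5], we compare many instances with a single reference distribution.

**Theorem 3.** For every $g\ge3$ there is a $(2,g,1/(5Q^3))$-invertible confusion matrix with $Q=g+3$ classes and the following property. Let $\theta\le Q^{-400}$. Suppose that an algorithm makes $T$ queries of tolerance $\lambda$ and, with probability at least $2/3$, achieves risk at most $\theta$ on every instance of margin $\theta$ and dimension at most $\theta^{-2}$. Then
$$T/\lambda^2\ge(1/\theta)^{\Omega(\log(1/\theta)/\log g)},$$
with an absolute constant. The algorithm may output any classifier.

LUMA uses its examples only to estimate means. If each of the $(d+1)^m$ coordinates of an update vector is queried separately, it becomes a statistical query algorithm. On the instances of Theorem 3, it then attains this bound up to the constant in the exponent.

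### 4.1 The Confusion Matrix

Put $n=Q-1\ge5$, and number the classes $0,1,\dots,n$. Let
$$\mathcal K=\Big\{v\in\mathbb R^Q:\ q\mapsto v_q\text{ is affine on }\{1,\dots,n\},\ \ \sum_{q=0}^nv_q=0\Big\}.$$
This space has dimension two. Let $\Pi$ be the orthogonal projector onto $(\mathcal K+\mathbb R\mathbf 1)^\perp$, and set
$$C=(\mathbf 1\mathbf 1^\top+\Pi)/Q.$$
The entries of $\Pi$ lie in $[-1,1]$ and its columns sum to zero, so $C$ is a confusion matrix. Its kernel is $\mathcal K$, and its nonzero singular values are at least $1/Q$.

Let $v$ have at most $g$ nonzero entries. Let $v'$ be its projection onto $\mathcal K$, and put $E=\|v-v'\|\le Q\|Cv\|$. At two indices in $\{1,\dots,n\}$ we have $|v'_q|\le E$. Since $v'$ is affine there, $|v'_q|\le2nE$ for all $q\ge1$, and hence $\|v'\|_1\le4n^2E$. It follows that $\|v\|\le5Q^3\|Cv\|$. Thus $C$ is $(2,g,\sigma)$-invertible with $\sigma=1/(5Q^3)\ge n^{-5}$.

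### 4.2 Separable Classes Can Have Aligned Moments

For the rest of the section, let
$$m=\Big\lfloor\frac{\log(1/\theta)}{200\log n}\Big\rfloor\ge2,\qquad\rho=n^{12}.$$
Let $\Omega$ be the set of vectors $u\in\mathbb Z^{n-1}$ with $|u_p|=p\,\rho^{\alpha_p}$ for some $\alpha\in\mathbb N^{n-1}$ of sum at most $m$. Give class $q\ge1$ the score $s_q(u)=\sum_{p<q}u_p$. Let $\Omega_q\subseteq\Omega$ be the set on which $s_q$ is the unique largest score.

**Proposition 5.** There are nonnegative measures $\mu_q$ on $\Omega_q$, of total mass one over $q=1,\dots,n$, such that $q\mapsto\mu_q(P)$ is affine for every polynomial $P$ of degree at most $m$. Here $\mu_q(P)$ denotes the integral of $P$.

*Proof.* Suppose not. By linear programming duality (Gordan's alternative), there are polynomials $P_q$ of degree at most $m$ such that
$$P_q>0\text{ on }\Omega_q,\qquad\sum_qP_q=\sum_qqP_q=0.$$
Write $P_q(u)=\sum_\beta v_{\beta,q}\prod_p(u_p/p)^{\beta_p}$. Choose $\alpha$ to maximize $\|v_\alpha\|_\infty\rho^{\|\alpha\|_2^2/2}$. Rescale so that $v=v_\alpha$ has $\|v\|_\infty=1$. Then $\sum_qv_q=\sum_qqv_q=0$.

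For a sign vector $\epsilon$, let $u(\epsilon)_p=\epsilon_p\,p\,\rho^{\alpha_p}$ and $\epsilon^\alpha=\prod_p\epsilon_p^{\alpha_p}$. The choice of $\alpha$ gives
$$\big|\rho^{-\|\alpha\|_2^2}P_q(u(\epsilon))-v_q\epsilon^\alpha\big|\le\sum_{\beta\ne\alpha}\rho^{-\|\beta-\alpha\|_2^2/2}\le(1+4n^{-6})^n-1\le8n^{-5}.$$
Call $q$ *large* if $|v_q|\ge8n^{-5}$. For a large $q$,
$$u(\epsilon)\in\Omega_q\quad\Longrightarrow\quad\epsilon^\alpha=\operatorname{sign}v_q.\tag{6}$$

There must be three large indices $q<q'<q''$ at which $v$ has alternating signs. Otherwise, for some half-integer $z\in[1/2,n+1/2]$, all the terms $(q-z)v_q$ with $q$ large would have the same sign. Their sum would have absolute value at least $1/2$, while the other terms contribute at most $8n^{-3}<1/2$. This contradicts $\sum_q(q-z)v_q=0$.

Let $\epsilon^{(q)}$ equal $+1$ at positions $p<q$ and $-1$ elsewhere, so that $u(\epsilon^{(q)})\in\Omega_q$. Applying (6) to $q,q',q''$ shows that $\alpha_p$ is odd for some $p\in[q,q')$, and that $\alpha_{p'}$ is odd for some $p'\in[q',q'')$. The magnitudes $p\rho^{\alpha_p}$ and $p'\rho^{\alpha_{p'}}$ differ, because $p<p'<\rho$.

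Suppose the first magnitude is the smaller, and flip coordinate $p$ of $\epsilon^{(q'')}$. Every interval $[j,q'')$ that contains $p$ also contains $p'$, so the point remains in $\Omega_{q''}$. But $\epsilon^\alpha$ changes sign, which contradicts (6).

If the second magnitude is the smaller, flip coordinate $p'$ of $\epsilon^{(q)}$. Every interval $[q,j)$ that contains $p'$ also contains $p$, and (6) is contradicted again. ∎

### 4.3 Hiding the Classes from Statistical Queries

We encode $u$ by a string $\xi\in\{\pm1\}^K$ made of $n-1$ blocks of $b=4n^{26m}$ bits, followed by $f=3m+4$ flag bits. Thus $K\le n^{27m}$. Given $u$, set all flags to $+1$, and draw the blocks independently, block $p$ being uniform among the strings with sum $2u_p$. This is possible because $b$ is even and $|2u_p|\le\sqrt b$.

Let $\nu_q$ be the measure obtained in this way from $\mu_q$, and let $\nu=\sum_{q\ge1}\nu_q$. Averaging a polynomial of degree at most $m$ over permutations within blocks gives a polynomial of degree at most $m$ in the block sums. Hence $q\mapsto\nu_q(P)$ is still affine for all such polynomials $P$.

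Class $0$ serves to make the distribution look uniform. Let $\mathcal U$ be the uniform measure on the cube, and put $\varepsilon_0=n^{-4m}$.

**Lemma 2.** There is a nonnegative measure $\nu_0$, supported on strings with at least one negative flag, such that $\nu_0(P)+\varepsilon_0\nu(P)=\mathcal U(P)$ whenever $\deg P\le m$.

The proof is in Appendix A.

*Proof of Theorem 3.* Give class $0$ the measure $\nu_0$, and each class $q\ge1$ the measure $\varepsilon_0\nu_q$. Lemma 2 with $P=1$ shows that the total mass is one. Define the scores
$$S_q=\tfrac12\,(\text{sum of the bits in blocks }p<q),\qquad S_0=K\,(f-1-\text{sum of the flags}).$$
We have $|S_q|\le K/2$ for $q\ge1$. Moreover, $S_0=-K$ when all flags are positive, and $S_0\ge K$ otherwise. The true class therefore always wins by at least one.

*The instances.* Let $N=\lfloor1/\theta\rfloor$, and fix a secret $\omega\in\{\pm1\}^{K\times N}$ with rows $\omega_j$. Draw indices $i=(i_1,\dots,i_K)$ uniformly from $\{1,\dots,N\}^K$, and present the unit vector
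$$x=\frac1{\sqrt{K+1}}\big(1,\ \xi_1\omega_{1i_1}e_{i_1},\ \dots,\ \xi_K\omega_{Ki_K}e_{i_K}\big)\in\mathbb R^{1+KN}.$$
An affine function $a_0+\sum_ja_j\xi_j$ equals $\sqrt{K+1}\,\langle w,x\rangle$ for $w=(a_0,a_1\omega_1,\dots,a_K\omega_K)$. The weight vectors representing the scores have total squared norm at most
$$N(nK/4+K^2f^2)\le2NK^4.$$
After normalization, the margin is at least $1/(K^3\sqrt N)$. This exceeds $\theta$, because $K^3\le n^{81m}<\theta^{-1/2}$. The dimension is at most $\theta^{-2}$.

*The reference distribution.* Let $c_q$ denote column $q$ of $C$. In the reference distribution, $\xi$ is uniform and $Y$ is drawn independently from $c_0$. The resulting law of $(X,Y)$ does not depend on $\omega$.

For each label $y$, the true and reference laws of $(\xi,Y)$ differ by the signed measure
$$\psi_y=C_{y0}\nu_0+\varepsilon_0\sum_{q\ge1}C_{yq}\nu_q-C_{y0}\,\mathcal U,\qquad\sum_y\|\psi_y\|_1\le2.$$
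If $\deg P\le m$, Lemma 2 gives $\psi_y(P)=\varepsilon_0(Cv)_y$, where $v=(-\nu(P),\nu_1(P),\dots,\nu_n(P))$. This vector belongs to $\mathcal K$, so $\psi_y(P)=0$.

*A single query.* Fix a query $\phi$, and let $\Delta(\omega)$ be its true mean minus its reference mean. For fixed $i$ and $y$, view $\phi$ as a function $\phi_{i,y}$ of the $K$ displayed signs. With $\chi_S=\prod_{j\in S}\xi_j$, Fourier expansion gives $\Delta=\sum_y\Delta_y$, where
$$\Delta_y(\omega)=\sum_{|S|>m}\psi_y(\chi_S)\ \mathbb E_i\Big[\hat\phi_{i,y}(S)\prod_{j\in S}\omega_{ji_j}\Big].$$
Distinct pairs $(S,i_S)$ give distinct characters of $\omega$, and the corresponding coefficient is $\psi_y(\chi_S)N^{-|S|}\,\mathbb E[\hat\phi_{i,y}(S)\mid i_S]$. For uniform $\omega$, Parseval's identity and Jensen's inequality yield
$$\mathbb E_\omega\Delta_y^2\le\|\psi_y\|_1^2\sum_{|S|>m}N^{-|S|}\,\mathbb E_i\hat\phi_{i,y}(S)^2\le\|\psi_y\|_1^2N^{-m-1}.$$
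By the triangle inequality in $L^2$,
$$\mathbb E_\omega\Delta^2\le4N^{-m-1}.\tag{7}$$

*The whole algorithm.* Let the oracle return the reference mean whenever this is a valid answer. Fix the random bits of the algorithm, and consider the run in which it receives only reference means. The queries and the output $h$ of this run do not depend on $\omega$. By (7), the actual run departs from it for at most a fraction $4TN^{-m-1}/\lambda^2$ of the secrets.

Now consider
$$\phi(x,y)=\tfrac12\langle c_{h(x)}-c_0,\ e_y-c_0\rangle\in[-1,1].$$
Its reference mean is zero. If $R(h)\le\theta$, its true mean is at least
$$\tfrac12\mathbb E\|c_{t(X)}-c_0\|^2-R(h)\ge\varepsilon_0\sigma^2-\theta\ge n^{-9m}-\theta\ge\theta.$$
By (7), this happens for at most a fraction $4N^{-m-1}/\theta^2\le32\theta\le1/3$ of the secrets.

Averaging over the random bits gives $2/3\le4TN^{-m-1}/\lambda^2+1/3$. Hence $T/\lambda^2\ge N^{m+1}/12$, which is the stated bound. ∎

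## 5 Conclusion

Efficient learning under confusion noise does not require an invertible matrix. At bounded corank, it is enough to invert $\theta^{-c}$ columns at a time, for any fixed $c>0$. In the worst case over matrices of corank two, statistical query algorithms need such a power of $1/\theta$.

These results are asymptotic: the constants are large, and we make no claim that LUMA is practical as stated. The lower bound concerns specific matrices and a target risk equal to $\theta$. We do not know whether the exponent can be improved at corank one or at constant target risk, and we have not determined its best dependence on $\kappa$.

## A Completing the Distribution

*Proof of Lemma 2.* By Farkas' lemma, it suffices to show that $\mathcal U(P)\ge\varepsilon_0\nu(P)$ for every $P$ of degree at most $m$ that is nonnegative on strings with a negative flag. Norms below are taken under $\mathcal U$.

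Every polynomial of degree at most $m$ on the cube satisfies $\|P\|_2\le e^m\|P\|_1$ [19, Theorem 9.22]. Our $P$ is negative on a set of measure at most $2^{-f}$. By the Cauchy–Schwarz inequality,
$$\mathcal U(P)\ge\|P\|_1-2\cdot2^{-f/2}\|P\|_2\ge\tfrac12e^{-m}\|P\|_2.\tag{8}$$

To bound $\nu(P)$, fix $u$ and consider one block. Let $E_j$ be the coefficient of $z^j$ in the product $\prod_i(1+z\xi_i)$ over that block. It depends only on the block sum, whose absolute value is at most $\sqrt b$. For complex $z$,
$$\prod_i|1+z\xi_i|^2\le\exp\big(2|z|\sqrt b+b|z|^2\big).$$
For $1\le j\le m$, Cauchy's estimate on the circle $|z|^2=j/b$ gives
$$E_j^2\le(b/j)^je^{3j}\le\tbinom bje^{3j}.$$
Each set $S$ of $j$ bits in the block has $\mathbb E[\chi_S\mid u]=E_j/\binom bj$. The squares of these means therefore sum to at most $e^{3j}$, and this also holds for $j=0$.

The blocks are independent given $u$. There are at most $n^m$ ways to assign them degrees of sum at most $m$, and there are $2^f$ sets of flags. Hence
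$$\sum_{|S|\le m}\mathbb E[\chi_S\mid u]^2\le2^f(e^3n)^m.$$
Applying the Cauchy–Schwarz inequality, averaging over $u$, and using (8), we obtain
$$\nu(P)\le4(8e^3n)^{m/2}\|P\|_2\le8(8e^5n)^{m/2}\,\mathcal U(P)\le n^{4m}\,\mathcal U(P).$$
The last step uses $n\ge5$ and $m\ge2$. ∎
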